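\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Crev}{\mathcal{C}^{Y\leadsto X}_{I,\alpha}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}
\title{Reverse R\'enyi capacity and postselected communication\\ over finite channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing Sibson's mutual information from the output of a channel to its input gives a reverse capacity of order $\alpha$. For finite alphabets and $\alpha>1$, we show that its regularization governs communication with a receiver who may abstain: it determines the optimal exponent of the probability of not abstaining, and at $\alpha=\infty$ it is the unassisted postselected capacity. A single-letter formula is proved for every binary-input channel when $1<\alpha\le2$ or $\alpha=\infty$, and for the binary symmetric, binary erasure and Z channels at all orders above $1$. The formula fails for one ternary channel at every finite order above $1$, and for some binary-input channel at each finite order $\alpha\ge100$.
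\end{abstract}

\section{Introduction}

The R\'enyi capacity of a channel owes its standing to two facts. It is additive, and it has a coding theorem: Csisz\'ar \cite{Csi95} identified it as a generalized cutoff rate. For orders above $1$, it describes how fast the probability of correct decoding must decay at rates above the Shannon capacity \cite{Ari73,DK79}. It is also robust, since several inequivalent R\'enyi mutual informations have the same maximum over input distributions, namely the R\'enyi radius $S_\alpha(W)$ of the channel $W$ (see \cite{Csi95,Nak19}).

Most R\'enyi mutual informations are not symmetric, however, and the robustness is lost when input and output are exchanged. For $\alpha\ge1$, Aishwarya and Madiman \cite{AM20} established the chain
\begin{equation}\label{eq:chain}
\mathcal C^{Y\leadsto X}_{K,\alpha}(W)\le \mathcal C^{X\leadsto Y}_{I,\alpha}(W)=\mathcal C_{J,\alpha}(W)=\mathcal C^{X\leadsto Y}_{K,\alpha}(W)=S_\alpha(W)\le \Crev(W),
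\end{equation}
in which $I$, $J$ and $K$ refer to the informations of Sibson, Lapidoth--Pfister and Augustin--Csisz\'ar. They report an example of Pfister showing that the inequalities can be strict. The last term is thus a capacity that can exceed the R\'enyi radius. We ask whether it is additive, and whether a receiver can make any use of the excess.

The second question is answered by a receiver who may declare a transmission inconclusive, and whose errors are counted conditionally on a conclusive outcome. This is the postselected communication of Ji, Regula and Wilde \cite{JRW23}. In contrast with Forney's erasure decoding \cite{For68}, conclusive outcomes may be exponentially rare, so that reliable rates can exceed the Shannon capacity. The postselected capacities with entanglement or nonsignalling assistance were found in \cite{JRW23}, where the unassisted capacity and the role of the conclusive probability were left for future work. For classical channels with finite alphabets, we show that the unassisted capacity, and the whole tradeoff between rate and conclusive exponent at vanishing conditional error, are determined by the regularization of $\Crev$.

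The regularization is necessary, because $\Crev$ is not additive. Much of the paper is spent on evaluating it. The natural single-letter candidate is
\[
\sup_Q\ \log\sum_xQ(x)\,e^{D_\alpha(W_x\|QW)} .
\]
We prove that it is correct for all binary-input channels when $\alpha\in(1,2]\cup\{\infty\}$, and for the binary symmetric, binary erasure and Z channels when $\alpha\in(1,\infty]$. In particular, every finite binary-input channel has postselected capacity $\log(1+\tanh(\Delta/4))$, where $\Delta$ is the Hilbert projective distance between its two rows. We also find obstructions to the formula. For general binary-input channels, the orders $2<\alpha<100$ remain undecided.

The closest tensorization results that we know are those of Molina and Guill\'en i F\`abregas \cite{MG26} on mismatched stochastic decoding. They single-letterize the expected logarithm of a mismatched posterior-to-prior ratio, for binary input and output alphabets and for $K$-ary symmetric channels. There the true noise is memoryless. A postselecting receiver can condition the noise on an arbitrary event that depends on the codeword, so our converses require bounds on moments of the posterior. Other connections are pointed out where they arise.

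Section~\ref{sec:def} defines the regularized capacity and expresses it through posterior moments. Section~\ref{sec:coding} contains the coding theorem. The single-letter formulas are proved in Section~\ref{sec:add}, and Section~\ref{sec:fail} gives the counterexamples, together with a reduction from the Shannon capacity of graphs. Section~\ref{sec:exp} collects the resulting capacities and exponents.

\section{Definition of the regularized reverse capacity}\label{sec:def}

All alphabets are finite and logarithms are natural. A channel $W$ from $S$ to $T$ has rows $W_x=W(\cdot|x)$, and $W^n$ is its $n$-fold product. A prior $Q$ on $S$ gives an output distribution $QW$ and a posterior $Q(x|y)=Q(x)W(y|x)/QW(y)$. Throughout,
\[
\alpha\in(1,\infty],\qquad s=\alpha-1,
\]
with $1/s=0$ and $\alpha/s=1$ when $\alpha=\infty$. For $g\ge0$ and a probability vector $\mu$, let $\|g\|_{s,\mu}=(\sum\mu g^s)^{1/s}$; for $s=\infty$ this means the maximum of $g$ on the support of $\mu$. The R\'enyi divergence is $D_\alpha(\mu\|\nu)=\log\|\mu/\nu\|_{s,\mu}$.

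By Sibson's identity \cite{Sib69,AM20},
\begin{equation}\label{eq:sibson}
I^{Y\leadsto X}_\alpha(Q,W):=\min_\nu D_\alpha(\mathbb P_{X,Y}\|\nu\otimes QW)
=\frac\alpha s\log\sum_xQ(x)\,e^{\frac s\alpha D_\alpha(W_x\|QW)} ,
\end{equation}
and $\Crev(W)$ is the supremum of this expression over $Q$.

\begin{Definition}
The regularized reverse capacity of order $\alpha$ is
\[
\Reg_\alpha(W)=\lim_{n\to\infty}\frac1n\,\Crev(W^n).
\]
\end{Definition}

The limit exists by superadditivity, since \eqref{eq:sibson} is additive on product priors. It is easier to study through a different functional.

\begin{Definition}
Let $f_x(Q)=\|Q(x|\cdot)\|_{s,W_x}=Q(x)e^{D_\alpha(W_x\|QW)}$, with $f_x(Q)=0$ if $Q(x)=0$. Set
\[
\Phi_s(Q,W)=\sum_xf_x(Q),\qquad N_s(W)=\sup_Q\Phi_s(Q,W).
\]
\end{Definition}

We have $1\le\Phi_s\le|S|$, and $\Phi_s$ is nondecreasing in $s$. Since $f_x$ is continuous wherever $Q(x)>0$, the supremum may be restricted to priors of full support. Product priors give
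\begin{equation}\label{eq:super}
N_s(W\otimes V)\ge N_s(W)N_s(V).
\end{equation}
We sometimes specify a prior only up to normalization.

\begin{Remark}
Special cases are familiar. As $s\to0$, $\log\Phi_s$ becomes the lower bound in Blahut's algorithm \cite{Bla72}. The quantity $\Phi_1-1$ is the $\chi^2$-information. Finally, $N_\infty$ is the lower bound $B_4'$ on positive semidefinite rank introduced by Lee, Wei and de Wolf \cite{LWW17}.
\end{Remark}

\begin{Lemma}\label{lem:dpi}
$N_s(W)$ does not increase when $W$ is preceded or followed by another channel.
\end{Lemma}

\begin{proof}
For a channel that follows $W$, this is the data processing inequality for $D_\alpha$ \cite{EH14}. For one that precedes $W$, push the prior forward to $S$. The output distribution $\nu$ is unchanged, and $\mu\mapsto e^{D_\alpha(\mu\|\nu)}=\|\mu/\nu\|_{\alpha,\nu}^{\alpha/s}$ is convex.
\end{proof}

\begin{Proposition}\label{prop:reg}
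For every $W$ and $\alpha\in(1,\infty]$,
\[
\Crev(W)\le\log N_s(W)\le\Reg_\alpha(W)=\lim_n\frac1n\log N_s(W^n)=\sup_n\frac1n\log N_s(W^n).
\]
\end{Proposition}

\begin{proof}
The first inequality is Jensen's inequality in \eqref{eq:sibson}. Next, fix $Q$ of full support. On each type class $\tau\subseteq S^n$, both $Q^n(x)$ and $D_\tau:=D_\alpha(W^n_x\|(QW)^n)$ are constant. Hence some $\tau$ satisfies $Q^n(\tau)e^{D_\tau}\ge(n+1)^{-|S|}\Phi_s(Q,W)^n$. If $U$ is uniform on $\tau$, then $UW^n\le(QW)^n/Q^n(\tau)$, and therefore
\[
I_\alpha^{Y\leadsto X}(U,W^n)\ge D_\tau+\log Q^n(\tau)\ge n\log\Phi_s(Q,W)-|S|\log(n+1).
\]
This proves the second inequality. Applied to $W^k$, the two inequalities read $\Crev(W^k)\le\log N_s(W^k)\le k\Reg_\alpha(W)$, which gives the rest.
\end{proof}

\section{Relation to postselected communication}\label{sec:coding}

A code for $W$ consists of an encoder from $\{1,\dots,M\}$ to $S$ and a decoder from $T$ to $\{1,\dots,M,\perp\}$. Each may use private randomness. Let $K$ be the resulting channel from messages to decisions. Then $c_m=1-K(\perp|m)$ is the probability that the decoder is conclusive when $m$ is sent. We use the worst-case conditional error criterion of \cite{JRW23}.

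\begin{Definition}
The code is an $(M,\varepsilon,c)$-code, where $c>0$, if $c_m\ge c$ and $K(m|m)\ge(1-\varepsilon)c_m$ for all $m$. A pair $(R,E)\in\mathbb R^2$ is achievable if there are $(M_n,\varepsilon_n,c^{(n)})$-codes for $W^n$ with
\[
\varepsilon_n\to0,\qquad\liminf_n\frac1n\log M_n\ge R,\qquad\limsup_n\frac1n\log\frac1{c^{(n)}}\le E.
\]
The conclusive exponent $E_W(R)\in[0,\infty]$ is the infimum of such $E$. The postselected capacity $C_{\rm post}(W)$ is the supremum of the rates $R$ obtained when the third condition is dropped.
\end{Definition}

\begin{Theorem}\label{thm:coding}
Let $W$ be a finite channel and $\alpha\in(1,\infty]$. Every $(M,\varepsilon,c)$-code for $W$ with $\varepsilon<1$ satisfies
\begin{equation}\label{eq:oneshot}
M\,c^{1/s}(1-\varepsilon)^{1+1/s}\le N_s(W),
\end{equation}
and
\begin{equation}\label{eq:cutoff}
\Reg_\alpha(W)=\sup\{R-E/s:\ (R,E)\text{ is achievable}\}.
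\end{equation}
Consequently,
\[
E_W(R)=\sup_{1<\alpha<\infty}(\alpha-1)\big(R-\Reg_\alpha(W)\big),\qquad C_{\rm post}(W)=\Reg_\infty(W).
\]
\end{Theorem}

\begin{proof}
Give message $m$ a prior weight proportional to $1/c_m$, and put $d_m=\sum_{m'}K(m|m')/c_{m'}$. Then $\sum_md_m=M$. When $m$ is sent, the decision $m$ has probability at least $(1-\varepsilon)c$, and given this decision the posterior of $m$ is at least $(1-\varepsilon)/d_m$. By Lemma~\ref{lem:dpi},
\[
N_s(W)\ge N_s(K)\ge c^{1/s}(1-\varepsilon)^{1+1/s}\sum_m\frac1{d_m}.
\]
The last sum is at least $M$, which proves \eqref{eq:oneshot}. Applying it to $W^n$ gives ``$\ge$'' in \eqref{eq:cutoff}, as well as $C_{\rm post}\le\Reg_\infty$.

For the other direction, fix $Q$ of full support and define
\begin{equation}\label{eq:tilt}
P(x)=\frac{f_x(Q)}{\Phi_s(Q,W)},\qquad\widetilde W(y|x)=\frac{W(y|x)\,Q(x|y)^s}{f_x(Q)^s}.
\end{equation}
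When $s=\infty$, let $\widetilde W_x$ be a point mass at a maximizer of $Q(x|\cdot)$. Let $J(x,y)=P(x)\widetilde W(y|x)$ and
\[
R_*=H(P)+\E_J\log Q(X|Y),\qquad E_*=\sum_xP(x)D(\widetilde W_x\|W_x)<\infty.
\]
Substitution gives $R_*-E_*/s=\log\Phi_s(Q,W)$. The achievable set is closed, by a diagonal argument, and contains $(0,E_*)$. It therefore suffices to achieve $(R,E_*)$ whenever $0\le R<R_*$.

Choose joint types $J_n\to J$ supported within the support of $J$. Let $\tau$ be the type class of the first marginal of $J_n$, and for $x\in\tau$ let $\mathcal B(x)$ be the set of $y\in T^n$ such that $(x,y)$ has type $J_n$. The numbers $\beta_n=W^n(\mathcal B(x)|x)$ and $\pi_n=Q^n(x|y)$, for $y\in\mathcal B(x)$, depend on neither $x$ nor $y$. The standard estimates for types \cite{CK11} give
\[
\beta_n=e^{-nE_*+o(n)},\qquad|\tau|\pi_n=e^{nR_*+o(n)}.
\]
Since $Q^n$ is constant on $\tau$, every $x'\in\tau$ and $y\in\mathcal B(x')$ satisfy
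\[
\sum_{x\in\tau}W^n(y|x)\le\frac{(QW)^n(y)}{Q^n(x')}=\frac{W^n(y|x')}{\pi_n}.
\]
Let $M=\lceil e^{nR}\rceil$, and draw $X_1,\dots,X_{2M}$ independently and uniformly from $\tau$. By the last display, $u_m=\sum_{m'\ne m}W^n(\mathcal B(X_{m'})|X_m)$ has mean at most $2M\beta_n/(|\tau|\pi_n)$. Some realization thus contains $M$ indices with
\[
u_m\le\varepsilon_n\beta_n,\qquad\varepsilon_n:=\frac{4M}{|\tau|\pi_n}\to0.
\]
Keep these indices. The decoder outputs any retained $m$ with $y\in\mathcal B(X_m)$, and outputs $\perp$ if there is none. When $m$ is sent, it is conclusive with probability at least $\beta_n$, and names a wrong message with probability at most $u_m$. This is an $(M,\varepsilon_n,\beta_n)$-code.

The right side of \eqref{eq:cutoff} is therefore at least $\log N_s(W)$. Coding over blocks of $k$ letters and using Proposition~\ref{prop:reg} proves \eqref{eq:cutoff}, whose case $s=\infty$ gives $C_{\rm post}\ge\Reg_\infty$.

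Finally, concatenating two codes multiplies their parameters $M$, $c$ and $1-\varepsilon$, so the achievable set is convex. Hence $E_W$ is convex, nondecreasing and lower semicontinuous, and it vanishes for $R\le0$. Its convex conjugate is $s\Reg_{1+s}(W)$ for $s>0$ by \eqref{eq:cutoff}, is zero at $s=0$, and is infinite for $s<0$. Since $s\Reg_{1+s}(W)\to0$ as $s\to0$, conjugating again gives the formula for $E_W$.
\end{proof}

\begin{Remark}
By \eqref{eq:oneshot}, neither $E_W$ nor $C_{\rm post}$ changes if the condition $\varepsilon_n\to0$ is weakened to $\varepsilon_n\le\varepsilon$ for a fixed $\varepsilon\in(0,1)$.
\end{Remark}

\section{Single-letter formulas for binary inputs}\label{sec:add}

We say that $W$ \emph{tensorizes} at order $\alpha$ if
\[
N_s(W\otimes V)=N_s(W)N_s(V)\quad\text{for every finite channel }V.
\]
By Proposition~\ref{prop:reg}, this implies $\Reg_\alpha(W)=\log N_s(W)$ and $\Reg_\alpha(W\otimes V)=\Reg_\alpha(W)+\Reg_\alpha(V)$. By \eqref{eq:super}, only an upper bound has to be proved. In this section $S=\{0,1\}$, and the inputs and outputs of $V$ are denoted by $u$ and $z$.

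\subsection{Orders up to $2$}

We use the following representation of complete Bernstein functions \cite[Theorem 6.2]{SSV12}. Suppose $G:(0,\infty)\to[0,\infty)$ has a finite limit at $0$, and has an analytic continuation to the upper half-plane with nonnegative imaginary part. Then $G(r)=a+br+\int_{(0,\infty)}\frac r{r+\xi}\,d\sigma(\xi)$, where $a,b\ge0$ and $\sigma$ is a positive measure. If $G$ is also bounded and $G(0+)=0$, then $a=b=0$, and the substitution $t=1/\xi$ gives
\begin{equation}\label{eq:cbf}
G(r)=\int_{(0,\infty)}\frac{tr}{1+tr}\,d\mu(t),\qquad\mu\ge0,\quad\mu\big((0,\infty)\big)=G(\infty).
\end{equation}

\begin{Theorem}\label{thm:binary}
Every binary-input channel tensorizes at every order $\alpha\in(1,2]$. If its entries are positive, then at these orders every interior critical point of $\Phi_s(\cdot,W)$ is a global maximizer.
\end{Theorem}

\begin{proof}
Assume first that $W$ has positive entries, and let $r(y)=W_1(y)/W_0(y)$. The function $\Phi_s(\cdot,W)$ is continuous, is at least $1$, and equals $1$ at the two point masses, so it has an interior maximizer. Let $Q_*\propto(1,t_*)$ be any interior critical point. Put $v(y)=1/(1+t_*r(y))$, $f_x=f_x(Q_*)$, and
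\[
A(y)=W_0(y)\Big(\frac{v(y)}{f_0}\Big)^{s-1},\qquad B(y)=W_1(y)\Big(\frac{1-v(y)}{f_1}\Big)^{s-1}.
\]
These are the gradients of $\|\cdot\|_{s,W_0}$ at $v$ and of $\|\cdot\|_{s,W_1}$ at $1-v$. For $s\le1$ both functionals are concave and homogeneous of degree one, so
\begin{equation}\label{eq:lin}
\|g\|_{s,W_0}\le\sum_yAg,\qquad\|g\|_{s,W_1}\le\sum_yBg\qquad(g\ge0).
\end{equation}

Consider the function
\[
\gamma(t)=\sum_y(B-A)\frac{tr}{1+tr},\qquad t\ge0.
\]
Criticality of $Q_*$ says that $\gamma'(t_*)=0$. The ratio $B/A$ is a constant multiple of $r^s$, so $B-A$ has the sign of $r-r_0$ for some $r_0>0$. With $\phi_t(r)=(1+t_*r)^2/(1+tr)^2$, we can write
\[
\gamma'(t)=\sum_y(B-A)\frac r{(1+t_*r)^2}\big(\phi_t(r)-\phi_t(r_0)\big).
\]
The function $\phi_t$ is increasing if $t<t_*$ and decreasing if $t>t_*$. Hence $\gamma$ attains its maximum at $t_*$, and $\gamma(t_*)\ge\gamma(0)=0$. Moreover,
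\begin{equation}\label{eq:mass}
\sum_yA+\gamma(t_*)=\sum_yAv+\sum_yB(1-v)=\Phi_s(Q_*,W).
\end{equation}

Now let $Q$ be a prior of full support for $W\otimes V$, and write $Q_x(u)=Q(x,u)$. For $r>0$ and $x\in\{0,1\}$, define
\[
G_{x,u}(r)=\left\|\frac{r^x\,Q_x(u)V_u}{Q_0V+r\,Q_1V}\right\|_{s,V_u}.
\]
At $r=r(y)$, the function of $z$ inside the norm is the posterior of $(x,u)$ given $(y,z)$. Thus $f_{(x,u)}(Q)=\|G_{x,u}\circ r\|_{s,W_x}$. The functions inside the norm for $x=0$ and $x=1$ are proportional, so their norms add. Therefore
\begin{equation}\label{eq:partner}
\begin{split}
\sum_u\big(G_{0,u}(r)+G_{1,u}(r)\big)&=\Phi_s(Q_0+rQ_1,V)\le N_s(V),\\
\sum_uG_{1,u}(\infty)&=\Phi_s(Q_1,V)\le N_s(V).
\end{split}
\end{equation}

The function $G_{1,u}$ has the form $\big(\sum_zk_z\,(r/(r+b_z))^s\big)^{1/s}$ with $k_z,b_z>0$, the sum being over the support of $V_u$. If $r$ lies in the upper half-plane, then so does $r/(r+b_z)$, and its $s$-th power lies in the sector $0<\arg<s\pi$. This sector is a convex cone because $s\le1$. Hence $G_{1,u}$ continues to an analytic self-map of the upper half-plane. It is bounded on $(0,\infty)$ and vanishes at $0$, so \eqref{eq:cbf} applies with some measure $\mu_u$, and
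\[
\sum_y(B-A)\,G_{1,u}(r(y))=\int\gamma\,d\mu_u\le\gamma(t_*)\,G_{1,u}(\infty).
\]
Combining this with \eqref{eq:lin}, \eqref{eq:partner} and \eqref{eq:mass}, we obtain
\[
\begin{split}
\Phi_s(Q,W\otimes V)&\le\sum_yA\sum_u(G_{0,u}+G_{1,u})(r(y))+\gamma(t_*)\sum_uG_{1,u}(\infty)\\
&\le\Phi_s(Q_*,W)\,N_s(V).
\end{split}
\]
So $W$ tensorizes. Taking $V$ with a single input shows that $Q_*$ is a maximizer.

For general $W$, let $W_\delta=(1-\delta)W+\delta/|T|$. By Lemma~\ref{lem:dpi} and the positive case, $\Phi_s(Q,W_\delta\otimes V)\le N_s(W)N_s(V)$. For $Q$ of full support, the left side tends to $\Phi_s(Q,W\otimes V)$ as $\delta\to0$.
\end{proof}

\begin{Remark}
The case $\alpha=2$ concerns $\chi^2$-information, and can also be approached through the less noisy comparison with erasure channels developed in \cite{PW17,MP18}.
\end{Remark}

\subsection{A criterion for larger orders}

For $s>1$ the inequalities \eqref{eq:lin} are reversed, but Minkowski's inequality becomes available.

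\begin{Lemma}\label{lem:affine}
Let $s\in[1,\infty]$, $a,b\ge0$ and $\kappa_0,\kappa_1>0$. Suppose that for all $Q$ of full support,
\[
f_x(Q)\le a+b\,\frac{\kappa_xQ(x)}{\kappa_0Q(0)+\kappa_1Q(1)},\qquad x=0,1.
\]
Then $N_s(W\otimes V)\le(2a+b)N_s(V)$ for every $V$. If moreover $N_s(W)\ge2a+b$, then $N_s(W)=2a+b$ and $W$ tensorizes.
\end{Lemma}

\begin{proof}
Let $Q$ be a prior of full support for $W\otimes V$, and let $\widetilde Q(x,u)\propto\kappa_xQ(x,u)$. We have $Q(x,u|y,z)=Q(u|x,z)\,Q(x|y,z)$, and the last factor is the posterior for $W$ under the prior $Q(\cdot|z)$. Taking the norm in $y$ gives
\[
\|Q(x,u|\cdot,z)\|_{s,W_x}\le Q(u|x,z)\big(a+b\,\widetilde Q(x|z)\big)=a\,Q(u|x,z)+b\,\widetilde Q(x|u)\,\widetilde Q(u|z).
\]
Take the norm $\|\cdot\|_{s,V_u}$ in $z$, apply Minkowski's inequality, and sum over $x$ and $u$. With $\widetilde Q_U$ the second marginal of $\widetilde Q$, this yields
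\[
\Phi_s(Q,W\otimes V)\le a\sum_x\Phi_s\big(Q(\cdot|x),V\big)+b\,\Phi_s(\widetilde Q_U,V)\le(2a+b)N_s(V).
\]
A channel $V$ with one input gives $N_s(W)\le2a+b$.
\end{proof}

\begin{Theorem}\label{thm:infty}
Every binary-input channel tensorizes at order $\infty$, and
\[
N_\infty(W)=1+\tanh\frac\Delta4,\qquad\Delta=D_\infty(W_0\|W_1)+D_\infty(W_1\|W_0)\in[0,\infty].
\]
\end{Theorem}

\begin{proof}
If $\Delta=\infty$, some output is possible under only one input, say $0$. Then $f_0=1$ for priors of full support, and $f_1\to1$ as $Q(0)\to0$. Lemma~\ref{lem:affine} applies with $a=1$ and $b=0$.

Otherwise, let $r_-$ and $r_+$ be the least and greatest values of $W_1/W_0$. Put $\kappa=(1,\sqrt{r_-r_+})$ and $v=Q(0)/(Q(0)+\kappa_1Q(1))$. Then $f_0=g(v)$ and $f_1=g(1-v)$, where
\[
g(v)=\frac v{v+e^{-\Delta/2}(1-v)}.
\]
This function is increasing and concave, with $g(0)=0$. Its tangent $a+bv$ at $1/2$ therefore satisfies the hypotheses of Lemma~\ref{lem:affine}, and $2a+b=2g(1/2)=1+\tanh(\Delta/4)$.
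\end{proof}

\subsection{Three classical channels}

The binary erasure channel delivers its input with probability $\eta\in(0,1)$ and erases it otherwise. The Z channel has $W(0|0)=\eta$, $W(1|0)=1-\eta$ and $W(1|1)=1$. The binary symmetric channel has crossover probability $p\in(0,1/2)$, and we write $q=1-p$. The last of these needs an elementary inequality.

\begin{Lemma}\label{lem:end}
For $1\le s<\infty$, put $F=(p^\alpha+q^\alpha)^{1/s}$, $\rho=q-p$ and $\sigma=(q^\alpha-p^\alpha)/(q^\alpha+p^\alpha)$. Then $F\,(2-\rho\sigma)\ge1$.
\end{Lemma}

\begin{proof}
At $s=1$ we have $F=(1+\rho^2)/2$ and $\sigma=2\rho/(1+\rho^2)$, so equality holds. We show that the product is nondecreasing in $s$. With $\theta=\frac12\log(q/p)$, we have $\rho=\tanh\theta$, $\sigma=\tanh\alpha\theta$, and
\[
\log F=-\log(2\cosh\theta)+\theta\int_0^1\tanh\big((1+us)\theta\big)\,du .
\]
Concavity gives $\tanh\xi\ge\sigma\xi/(\alpha\theta)$ on $[0,\alpha\theta]$. Integrating this bound,
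\[
\log\frac{\cosh^2\alpha\theta}{\cosh^2((1+us)\theta)}\ge\frac{\sigma\theta}\alpha\big(\alpha^2-(1+us)^2\big).
\]
Under the density $2u$ on $[0,1]$, the right side has mean $\sigma\theta(2s/3+s^2/2)/(1+s)$, which is at least $7\sigma\theta/12$ for $s\ge1$. By Jensen's inequality,
\[
\frac d{ds}\log F=\theta^2\int_0^1\frac{u\,du}{\cosh^2((1+us)\theta)}\ge\frac{\theta^2}2(1-\sigma^2)\,e^{7\sigma\theta/12}.
\]
Next, $-\log(1-\rho\sigma/2)\le-\sigma\log(1-\rho/2)\le7\sigma\theta/12$. The first step is convexity in $\sigma$. The second follows by comparing the derivatives of $-\log(1-\rho/2)$ and $\frac7{12}\operatorname{artanh}\rho$, because $12\rho^2-7\rho+2>0$. Since $\theta\ge\rho$, we conclude that
\[
\frac d{ds}\log F\ge\frac{\rho\theta(1-\sigma^2)}{2-\rho\sigma}=-\frac d{ds}\log(2-\rho\sigma).\qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:three}
The binary symmetric, binary erasure and Z channels tensorize at every order $\alpha\in(1,\infty]$. For finite $s$,
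\[
N_s({\rm BSC})=2(p^\alpha+q^\alpha)^{1/s},\qquad
N_s({\rm BEC})=\begin{cases}(1-\eta+2^s\eta)^{1/s},&s\le1,\\1+\eta^{1/s},&s\ge1,\end{cases}
\]
and the Z channel also has $N_s=1+\eta^{1/s}$ for $s\ge1$.
\end{Theorem}

\begin{proof}
Theorems~\ref{thm:binary} and \ref{thm:infty} give tensorization for $s\le1$ and $s=\infty$. For the erasure channel and $Q$ of full support, $f_x=g(Q(x))$ with $g(v)=(\eta+(1-\eta)v^s)^{1/s}$. If $s\le1$, then $g$ is concave and the uniform prior is optimal. For the symmetric channel and $s\le1$, the uniform prior is critical, hence optimal by Theorem~\ref{thm:binary}.

From now on let $1\le s<\infty$. Then $g$ is convex, so $g(v)\le w+(1-w)v$ with $w=\eta^{1/s}$. Lemma~\ref{lem:affine} applies to the erasure channel with $a=w$, $b=1-w$ and $\kappa=(1,1)$. For the Z channel, take $\kappa=(1-\eta,1)$ and let $v$ be the posterior of input $0$ given output $1$. Then $f_0=g(v)$ and $f_1=1-v$, so the same $a$ and $b$ work. In both cases $\Phi_s\to1+w=2a+b$ as $Q(0)\to0$.

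For the symmetric channel, let $v=Q(0)$, $\xi_+=v+(1-v)p/q$ and $\xi_-=v+(1-v)q/p$. Then $f_0=f(v)$ and $f_1=f(1-v)$, where
\[
f(v)=v\,\big(q\,\xi_+^{-s}+p\,\xi_-^{-s}\big)^{1/s}.
\]
In the notation of Lemma~\ref{lem:end}, $f(1/2)=F$, and the tangent to $f$ at $1/2$ is $a+bv$ with $a=F\rho\sigma>0$ and $b=2F(1-\rho\sigma)>0$. Since $2a+b=2F$, it remains to prove that $f$ lies below this tangent. (The function $f$ need not be concave.) Equivalently, we need
\[
\Gamma(v):=(a/v+b)^s-q\,\xi_+^{-s}-p\,\xi_-^{-s}\ge0\qquad\text{on }(0,1].
\]
We know that $\Gamma(1/2)=\Gamma'(1/2)=0$, and Lemma~\ref{lem:end} gives $\Gamma(1)=(a+b)^s-1\ge0$. Differentiating,
\[
\Gamma'(v)/s=\rho\,(\xi_+^{-\alpha}-\xi_-^{-\alpha})-a\,v^{-\alpha}(a+bv)^{s-1}.
\]
On $(0,1)$ this has the sign of
\[
\psi(v)=\log\frac\rho a+\alpha\log\frac v{\xi_+}+\log\Big(1-\Big(\frac{\xi_+}{\xi_-}\Big)^\alpha\Big)-(s-1)\log(a+bv).
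\]
As functions of $\log v$, both $\log\xi_+$ and $\log(a+bv)$ are convex, while $\log\xi_-$ is concave. The map $\zeta\mapsto\log(1-e^{\alpha\zeta})$ is concave and decreasing for $\zeta<0$. Hence $\psi$ is concave in $\log v$.

Now $\psi(1/2)=0$, and $\psi\to-\infty$ as $v\to1$. Because $\Gamma(1)\ge\Gamma(1/2)$, the function $\psi$ must be positive somewhere in $(1/2,1)$. By concavity it is negative on $(0,1/2)$, and on $(1/2,1)$ it is first positive and then negative. So the minimum of $\Gamma$ is attained at $1/2$ or at $1$, and $\Gamma\ge0$.
\end{proof}

\begin{Remark}
For the binary symmetric channel, $\log N_s=S_\alpha$, so the last inequality of \eqref{eq:chain} is an equality at every blocklength. For the erasure channel with $2<\alpha<\infty$, the function $g$ is strictly convex and $\Phi_s$ does not attain its supremum. The expression \eqref{eq:sibson} is continuous in $Q$ and does attain its own. Thus $\Crev<\Reg_\alpha$ for this channel, even though $\Reg_\alpha$ has a single-letter formula.
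\end{Remark}

\section{Failure of the single-letter formula}\label{sec:fail}

\subsection{Three inputs}

At an interior maximizer, the identity $\Reg_\alpha=\log N_s$ forces a Markov chain on the inputs to be reversible. This is no restriction for two inputs, but it is for three.

\begin{Proposition}\label{prop:rev}
Let $1<\alpha<\infty$. Suppose that $\Reg_\alpha(W)=\log\Phi_s(Q,W)$ for some $Q$ of full support. Then the matrix
\[
\Lambda(x,x')=\sum_{y:\,QW(y)>0}\frac{W(y|x)^\alpha\,W(y|x')}{QW(y)^\alpha}
\]
satisfies $\Lambda(x,x')\Lambda(x',x'')\Lambda(x'',x)=\Lambda(x',x)\Lambda(x'',x')\Lambda(x,x'')$ for all $x,x',x''$.
\end{Proposition}

\begin{proof}
By Proposition~\ref{prop:reg}, $Q^n$ maximizes $\Phi_s(\cdot,W^n)$ for every $n$. Take $P$ and $\widetilde W$ from \eqref{eq:tilt}, and let $\Pi(x,x')=\sum_y\widetilde W(y|x)Q(x'|y)$. For a real function $g$ on $S$ and small $\epsilon$, the prior proportional to $Q(1+\epsilon g)$ has posterior
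\[
Q(x|y)\,\frac{1+\epsilon g(x)}{1+\epsilon\sum_{x'}Q(x'|y)g(x')}.
\]
Jensen's inequality for $\xi\mapsto\xi^{-s}$ under $\widetilde W_x$ gives
\[
\begin{split}
1\ge\frac{\Phi_s(Q(1+\epsilon g),W)}{\Phi_s(Q,W)}&\ge\E_P\frac{1+\epsilon g}{1+\epsilon\,\Pi g}\\
&=1+\epsilon\,\E_P[g-\Pi g]+\epsilon^2\,\E_P\big[(\Pi g)^2-g\,\Pi g\big]+O(\epsilon^3).
\end{split}
\]
This holds for both signs of $\epsilon$, so $\E_P[g\,\Pi g]\ge0$. For complex $g$, it follows that $\zeta=\E_P[\bar g\,\Pi g]$ has nonnegative real part.

The same argument applies to $W^n$, where $P$ and $\Pi$ are replaced by their tensor powers. Using the function $g^{\otimes n}$, we find that $\operatorname{Re}\zeta^n\ge0$ for every $n$, which forces $\zeta$ to be real. Since $g$ is arbitrary, the real matrix $P(x)\Pi(x,x')$ is symmetric. But
\[
P(x)\Pi(x,x')=\frac{f_x(Q)^{1-s}\,Q(x)^s\,Q(x')}{\Phi_s(Q,W)}\,\Lambda(x,x'),
\]
and the prefactors have the same product along a cycle and along its reversal.
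\end{proof}

\begin{Theorem}\label{thm:ternary}
Let $S=T=\mathbb Z_3$, with $W(x|x)=q=9/10$ and $W(x+1|x)=p=1/10$. For every $\alpha\in(1,\infty)$,
\[
\Crev(W)\le\log N_s(W)<\Reg_\alpha(W).
\]
\end{Theorem}

\begin{proof}
The uniform prior gives $\Phi_s=3(p^\alpha+q^\alpha)^{1/s}\ge3p^pq^q>2$. Suppose that priors of full support converge to a boundary point $Q$. After rotating the labels, $Q(2)>0=Q(0)$. If $Q(1)>0$, then all outputs have positive limiting probability, so $f_0\to0$. If $Q(1)=0$, then the posteriors of inputs $0$ and $1$ tend to zero except at output $1$, where they sum to $1$. Hence $f_0+f_1\le1+o(1)$. In both cases $\limsup\Phi_s\le2$.

So $N_s(W)$ is attained at a prior of full support. Inputs $x$ and $x+1$ share only the output $x+1$, and therefore $\Lambda(x,x+1)/\Lambda(x+1,x)=(p/q)^s$ for that prior. The two products in Proposition~\ref{prop:rev} then have ratio $(p/q)^{3s}\ne1$.
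\end{proof}

\subsection{Two inputs and large orders}

Theorems~\ref{thm:binary} and \ref{thm:infty} cannot be joined into a statement for all orders.

\begin{Proposition}
Let $100\le\alpha<\infty$. Let $W$ deliver its binary input, marked as correct, with probability $3^{-s}$, and otherwise act as a binary symmetric channel with crossover probability $1/3$. Then $N_s(W^2)>N_s(W)^2$, and so $\Reg_\alpha(W)>\log N_s(W)$.
\end{Proposition}

\begin{proof}
At an unmarked output, an input of prior probability $v$ has posterior at most $g(v)=2v/(1+v)$. Hence $f_x\le2^{1/s}\max\{1/3,g(Q(x))\}$. Since $g\le1$ and $g(v)+g(1-v)\le4/3$, we get $N_s(W)\le2^{1/s}\cdot4/3$.

For $W^2$, give weight $1$ to $00$ and $11$, and weight $\epsilon\to0$ to $01$ and $10$. With probability at least $4/9$ no letter is flipped, and in that event a transmitted $00$ or $11$ has limiting posterior at least $4/5$. The words $01$ and $10$ have posterior $1$ when both letters are marked, which has probability $9^{-s}$. Thus
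\[
N_s(W^2)\ge\Big(\frac49\Big)^{1/s}\frac85+\frac29\ge\Big(\frac49\Big)^{1/s}\frac{82}{45},\qquad N_s(W)^2\le4^{1/s}\,\frac{80}{45}.
\]
The claim follows because $(41/40)^s>9$ for $s\ge99$.
\end{proof}

\subsection{Relation to the Shannon capacity of a graph}

Let $G$ be a graph on $k$ vertices, and write $v\simeq v'$ for equal or adjacent vertices. Its Shannon capacity $\Theta(G)$ is the limit, and also the supremum, of the $n$-th root of the independence number of the strong power $G^n$ \cite{Sha56}. We need the weighted Caro--Wei bound (compare \cite{LM16}): for positive weights $\mu$, the sum $\sum_v\mu(v)/\mu\{v':v'\simeq v\}$ is at most the independence number. To see this, give the vertices independent exponential clocks of rates $\mu(v)$. Those that ring before all their neighbours form an independent set, and its expected size is the sum.

\begin{Theorem}\label{thm:graph}
For every graph $G$ and every $\alpha\in(1,\infty]$, there are explicit channels $W_\ell$, and constants $a_\ell$ depending only on $k$, $\alpha$ and $\ell$, such that $\Reg_\alpha(W_\ell)-a_\ell\to\log\Theta(G)$ as $\ell\to\infty$.
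\end{Theorem}

\begin{proof}
Let $L=\lceil\ell^{2+2/s}\rceil$, $t=\ell/L$, $\omega=1/(1+k\ell)$ and $a_\ell=\log(\omega^{1/s}/t)$. The inputs are pairs $(v,j)$, with $v$ a vertex and $1\le j\le L$. The outputs are the same pairs and one further symbol. Set
\[
W_\ell(v',j'|v,j)=\omega\big(\mathbf 1\{(v',j')=(v,j)\}+t\,\mathbf 1\{v'\simeq v\}\big),
\]
and give the remaining probability, which depends only on $v$, to the further symbol.

For the lower bound, take the uniform prior on all words whose vertex part lies in a maximum independent set of $G^n$. The output $y=x$ has probability at least $\omega^n$, and it gives $x$ a posterior of at least $(1+\ell)^{-n}$. Hence $e^{\Reg_\alpha}\ge\omega^{1/s}L\,\Theta(G)/(1+\ell)$.

For the upper bound, let $Q$ be a prior of full support for $W_\ell^n$, with marginal $\mu$ on vertex words. For $I\subseteq\{1,\dots,n\}$, let $\mathcal N_I(v)$ consist of the words $v'$ with $v_i'\simeq v_i$ on $I$ and $v'_i=v_i$ off $I$. Suppose that $y$ agrees with $x=(v,j)$ exactly on $I$. Every $x'$ with vertex part in $\mathcal N_I(v)$ has $W_\ell^n(y|x')\ge(1+1/t)^{-|I|}W^n_\ell(y|x)$. Consequently,
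\[
Q(x|y)\le g_I(x):=\frac{(1+1/t)^{|I|}\,Q(x)}{\mu(\mathcal N_I(v))},\qquad\sum_xg_I(x)\le\big((1+1/t)\,\Theta(G)\big)^{|I|}k^{n-|I|},
\]
where the second estimate is the Caro--Wei bound. Given $x$, the agreement set equals $I$ with probability at most $\pi^{|I|}$, where $\pi=\omega(1+t)$. Since $\sum_I\ell^{-(n-|I|)}=(1+1/\ell)^n$, it follows that
\[
f_x(Q)\le(1+1/\ell)^{n/s}\max_I\ \pi^{|I|/s}\,\ell^{(n-|I|)/s}\,g_I(x).
\]
Replace the maximum by a sum, and sum over $x$. Together with the lower bound, this gives
\[
\frac\ell{1+\ell}\,\Theta(G)\le e^{\Reg_\alpha(W_\ell)-a_\ell}\le(1+1/\ell)^{1/s}\Big((1+t)^{1+1/s}\,\Theta(G)+k\,t\,(\ell/\omega)^{1/s}\Big).
\]
By the choice of $L$, the last term is $O(1/\ell)$.
\end{proof}

Evaluating $\Reg_\alpha$ on all channels, at any one order above $1$, would therefore determine the Shannon capacity of every graph.

\section{Postselected capacities and exponents}\label{sec:exp}

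We now combine Theorem~\ref{thm:coding} with the formulas of Section~\ref{sec:add}. Let $C(W)$ be the Shannon capacity of $W$.

\begin{Corollary}
Every finite binary-input channel has
\[
C_{\rm post}(W)=\log\Big(1+\tanh\frac\Delta4\Big),
\]
with $\Delta$ as in Theorem~\ref{thm:infty}. If $0<C(W)<\log2$, then $\log N_1(W)>C(W)$, and
\[
E_W(R)=\sup_{0<s\le1}s\big(R-\log N_s(W)\big)\qquad\text{for all }R\le\log N_1(W).
\]
\end{Corollary}

\begin{proof}
The capacity formula is Theorem~\ref{thm:infty}. For $s>1$ we have $\Reg_{1+s}\ge\log N_1\ge R$, so these orders do not contribute to $E_W(R)$. Theorem~\ref{thm:binary} covers the others. For a capacity-achieving $Q$, Jensen's inequality gives $\log\Phi_1(Q,W)=\log\E[W(Y|X)/QW(Y)]\ge C(W)$. Equality would make the ratio almost surely equal to $e^{C(W)}>1$. But $C(W)<\log2$ means that some output is possible under both inputs, and at that output the two ratios have $Q$-average $1$.
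\end{proof}

For the three channels of Theorem~\ref{thm:three}, we have $E_W(R)=\sup_{s>0}s(R-\log N_s(W))$ at every rate. We record two closed forms. Here $h$ and $d(\cdot\|\cdot)$ are the binary entropy and divergence, and $h^{-1}$ takes values in $[0,1/2]$.

\begin{Corollary}
For the binary symmetric channel,
\[
E_W(R)=d(\delta\|p)\quad\text{at}\quad R=\log2-h(\delta)-d(\delta\|p),\qquad0\le\delta\le p.
\]
For the binary erasure channel,
\[
E_W(R)=\begin{cases}
d\big(\frac R{\log2}\,\big\|\,\eta\big),&\eta\log2\le R\le\frac{2\eta}{1+\eta}\log2,\\[3pt]
R-\log(1+\eta),&\frac{2\eta}{1+\eta}\log2\le R\le h\big(\frac\eta{1+\eta}\big),\\[3pt]
h^{-1}(R)\log\frac1\eta,&h\big(\frac\eta{1+\eta}\big)\le R\le\log2.
\end{cases}
\]
In both cases, $E_W$ is zero below the stated range of rates and infinite above it.
\end{Corollary}

\begin{proof}
For the symmetric channel, $s\log N_s=\log(p(2p)^s+q(2q)^s)$ is the cumulant generating function of a two-valued random variable, and its conjugate is the stated divergence. The same holds for the erasure channel when $s\le1$. For $s\ge1$, the erasure channel has
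\[
s\log N_s=\max_{0\le w\le1}\big(s\,h(w)-w\log(1/\eta)\big),
\]
with maximizer $w=\eta^{1/s}/(1+\eta^{1/s})$. This gives the third branch. The one-sided derivatives at $s=1$ are $\frac{2\eta}{1+\eta}\log2$ and $h(\frac\eta{1+\eta})$, and the jump between them gives the linear branch.
\end{proof}

\begin{Remark}
The rate $\log2-h(\delta)-d(\delta\|p)$ is the capacity found in \cite{MG26} for crossover probability $\delta$, under a stochastic decoder that assumes crossover probability $p$. The corollary shows that, on the exponential scale, no way of postselecting does better than waiting for noise of empirical weight $\delta$.

For the erasure channel, the strategy changes at $\alpha=2$. On the first branch, the receiver waits for unusually few erasures. On the third, the code consists of all words of weight about $n\,h^{-1}(R)$, and the receiver is conclusive only when every $1$ is delivered. This is the standard construction of codes with small witness sets \cite{CRZ08}.
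\end{Remark}

\end{document}
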